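# A sharp stroke threshold for standalone storage tanks in district heating with plug flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage tank with no adjacent heat producer can be kept hot only by being filled and drained through the network. If it lies beyond pipes that serve no consumer, the same water may simply move back and forth. We determine how far such tanks must be cycled, assuming lossless plug flow in these pipes and perfect mixing at junctions and within each tank layer. The tanks of a radial branch can be brought to the supply temperature from every initial state if and only if each pipe holds less water than the combined stroke of the tanks beyond it. A decentralized periodic controller with a common clock attains this threshold, using arbitrarily small generic differences among the charging profiles. Cycling $n$ tanks in lockstep can instead require strokes larger by a factor of up to $1+\lfloor\log_2 n\rfloor$. The threshold extends to meshed branches with sufficiently fast loop circulation. It also extends to a complete multi-producer closed loop with a common supply setpoint and main flows bounded away from zero.

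## I. Introduction

Stratified water tanks allow district heating (DH) systems to separate the production of heat from its use. Their temperature and state of charge were regulated in [4] for a single producer. For several producers, Machado, Ferguson, Cucuzzella and Scherpen [1] gave decentralized controllers with stability guarantees. Each of their tanks is flushed by its own producer, so its temperature can be corrected while its hot volume stays constant. *Standalone* tanks, which have no such producer, are excluded in [1], and the related works [2], [3] leave them to further research.

A standalone tank receives hot water only while its hot volume grows, so it has to be cycled. We call the permitted variation of that volume its *stroke*. This paper asks which strokes make temperature regulation possible, and whether the tanks must be coordinated to achieve it.

The answer depends on the water held in the connecting pipes, which we describe by the usual plug flow model [5]. Recent DH studies treat the sizing of two-layer tanks [6] and oscillations caused by transport delays [7]. The long-time behavior of transport on networks has been studied for fixed flow directions, with constant or time-varying couplings [8]–[10]. Here the flows reverse and have zero mean.

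The closest precedent is in respiratory physiology. Lungs can be ventilated with a tidal volume below the anatomical dead space [11]. One recognized mechanism is *pendelluft*, the exchange of gas between regions that fill out of phase [12], and bounds on the exchanged volume are given in [13]. The idea that asynchrony assists transport comes from that literature. To our knowledge, an exact threshold for a network, and a controller attaining it, have not been given in either field.

### A. Contributions

Section II introduces a model for branches containing only standalone tanks. Let $D_e$ be the volume of pipe $e$ and $A_e$ the total stroke beyond it. For radial branches, Section III establishes the following.

- The condition $D_e<A_e$ for all $e$ is necessary under any control. It is sufficient under a decentralized controller that does not use the topology. Thus pipe volumes do not accumulate along a path.
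- An exact test decides convergence for every periodic schedule in which all tanks charge together and then discharge together at positive rates. It yields the sharp logarithmic cost of lockstep operation.
- If the charging profiles differ generically by order $\varepsilon$, the mean residence time is $O(\varepsilon^{-2})$ cycles. This order is exact whenever lockstep operation fails by a strict margin.

We then treat meshed branches with circulated loops. Finally, we extend the stability theorem of [1] to systems with standalone tanks, for a common producer setpoint and main flows bounded away from zero.

### B. Notation

We write $q^+=\max\{q,0\}$, and $\psi(s)=s(1-s)$ for $s\in[0,1]$, with $\psi=0$ elsewhere. The symbol $\mathbf 1$ denotes a temperature profile equal to one. Identities between profiles hold almost everywhere. The letter $K$ denotes positive constants that may change from line to line.

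## II. System model

### A. Setup and main modeling assumptions

We call the network of [1] the *main network*. A *storage branch* contains only pipes and standalone tanks. Its hot side is attached to one supply node of the main network, whose temperature is $u(t)$. Its cold side is a mirror copy attached to the corresponding return node.

**Assumption 1.** (i) Water has unit density and specific heat, and there are no leaks or heat losses. (ii) Branch pipes carry plug flow. (iii) Branch junctions have zero volume and mix perfectly. (iv) Each layer of a tank is perfectly mixed, and the two layers exchange no heat.

Until Section III-E the branch is *radial*, that is, a tree whose first pipe has index $0$. Each pipe $e$ ends either in a tank or in a junction where at least two pipes start. These are its children, and they form the set $C(e)$. Pipes in series count as one pipe. A pipe ending in tank $i\in\{1,\dots,n\}$ is called *terminal* and also has index $i$. We require $D_e>0$ for nonterminal pipes. A terminal pipe may have $D_i=0$, which places its tank directly on a junction.

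### B. Dynamics of pipes and standalone tanks

The hot volume of tank $i$ is constrained by

$$V_i(t)=\underline V_i+X_i(t),\qquad 0\le X_i(t)\le A_i, \tag{1}$$

where $\underline V_i>0$ and $A_i>0$ is the stroke. The tank's capacity exceeds $\underline V_i+A_i$. Let $X_e$ and $A_e$ be the sums of $X_i$ and $A_i$ over the tanks beyond $e$. The flow in $e$, directed away from the main network, is $q_e=\dot X_e$.

Let $\xi\in[0,D_e]$ measure volume from the start of $e$. The pipe temperatures $T_e(t,\xi)$ and hot layer temperatures $\theta_i(t)$ satisfy

$$\partial_tT_e+q_e\,\partial_\xi T_e=0,\qquad V_i\dot\theta_i=q_i^+\big(T_i(t,D_i)-\theta_i\big). \tag{2}$$

Water leaves tank $i$ at temperature $\theta_i$ and enters the branch at temperature $u$. It leaves a junction at the flow-weighted mean of the arriving temperatures.

An *operation* is a family of continuous, piecewise $C^1$ signals $X_i$ satisfying (1), for which each flow changes sign finitely often in bounded time. Solutions are defined along characteristics. An operation *renews* the branch if $\theta_i(t)\to u$ for all $i$, all constant $u$ and all bounded initial temperatures.

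The cold side obeys the same model with $X_i$ replaced by $A_i-X_i$.

### C. Dynamics over one cycle

Equations (2) are invariant under a rescaling of time, so we take the half-period as the time unit. A *cyclic schedule* is a 2-periodic operation with

$$X_i(t)=x_i(t)\ \text{ on }[0,1],\qquad X_i(t)=y_i(2-t)\ \text{ on }[1,2]. \tag{3}$$

Here $x_i,y_i$ are $C^1$ maps of $[0,1]$ onto $[0,A_i]$ with positive derivatives. Their sums over the tanks beyond $e$ are $x_e,y_e$.

A parcel of water keeps its *label* $\ell=X_e(t)-\xi$ while it remains in pipe $e$. For $\ell\in(-D_e,A_e)$, let $\alpha_e(\ell)$ and $\beta_e(\ell)$ be the temperatures carried by this label during charging and discharging, respectively. Their restrictions to $(-D_e,0)$ are the pipe's initial and final profiles. For $s\in(0,1)$ and $f\in C(e)$, the model gives

$$\alpha_f(x_f(s))=\alpha_e(x_e(s)-D_e), \tag{4a}$$

$$y_e'(s)\,\beta_e(y_e(s)-D_e)=\sum_{f\in C(e)}y_f'(s)\,\beta_f(y_f(s)). \tag{4b}$$

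For every pipe $e$ and every tank $i$ we also have

$$\beta_e=\alpha_e\ \text{ on }(A_e-D_e,A_e),\qquad \beta_i=\theta_i(1)\ \text{ on }(-D_i,A_i-D_i). \tag{4c}$$

When $u$ is constant we shift temperatures so that $u=0$. Then $\alpha_0=0$ on $(0,A_0)$. As in [2], we use a quadratic storage function,

$$W=\sum_e\int_0^{D_e}T_e^2\,d\xi+\sum_iV_i\theta_i^2 .$$

Its value at $t=0$ defines a Hilbert norm $\|w\|^2$ on initial states $w$. Let $\mathcal P$ be the linear map from the state at $t=0$ to the state at $t=2$.

Transport and splitting conserve $W$, apart from fluxes through the inlet. Streams that merge to a mean temperature $\bar T$ dissipate it at the rate $\sum|q|(T-\bar T)^2$. A tank charged at temperature $T$ satisfies $\frac{d}{dt}(V\theta^2)=qT^2-q(T-\theta)^2$. Hence $\delta(w)^2:=\|w\|^2-\|\mathcal Pw\|^2$ equals

$$
\begin{aligned}
\delta(w)^2={}&\sum_i\int_0^1x_i'\,\big(\alpha_i(x_i-D_i)-\theta_i\big)^2ds+\int_0^{A_0}\beta_0^2\,d\ell\\
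&+\sum_e\sum_{f\in C(e)}\int_0^1y_f'\,\big(\beta_f(y_f)-\beta_e(y_e-D_e)\big)^2ds .
\end{aligned}\tag{5}
$$

## III. Control design and stability analysis

The objective is to renew the branch while respecting (1). We show that this is possible exactly when

$$D_e<A_e\quad\text{for every pipe }e. \tag{6}$$

### A. A limit on all controllers

The first result concerns individual trajectories. It therefore covers centralized feedback and any manipulation of the supply temperature.

**Proposition 1.** Consider any operation and any inlet temperature $u(t)$.

**(I)** Suppose $D_e\ge A_e$, and the water in and beyond $e$ initially has temperature $c$. Then all tanks beyond $e$ stay at $c$.

**(II)** Suppose $D_e>0$, and the hot volumes beyond $e$ converge. Then, from some time on, no further water entering the branch can reach these tanks.

*Proof.* In (I), the curve $\xi=X_e(t)$ is a characteristic contained in $[0,D_e]$. No water crosses it, so the water beyond it mixes only with itself. In (II), choose $t_0$ after which $X_e$ varies by less than $D_e$, and use the characteristic $\xi=X_e(t)-\inf_{t'\ge t_0}X_e(t')$. ∎

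Thus regulating the volumes to constants, as is done for the tanks of [1], eventually isolates standalone tanks behind such a pipe.

**Remark 1.** The threshold is invisible if each branch pipe is modeled as one mixed cell, as the main pipes are in [1]. In that model, zero dissipation over a cycle forces adjacent temperatures to agree, and hence to vanish. The state is finite-dimensional, so $\|\mathcal P\|<1$ for arbitrarily small strokes.

### B. An exact test for cyclic schedules

Under (6), every temperature front initially in a pipe reaches the end of that pipe. It can still isolate the tanks if the pieces into which it splits reunite exactly on the way back.

**Definition 1.** Proceeding from the tanks towards the inlet, call a pair $(e,\ell)$ with $\ell\in[-D_e,A_e]$ *reversible* in either of the following cases.

1. $\ell\ge A_e-D_e$.
2. $\ell<A_e-D_e$, the pipe $e$ ends in a junction, and the times $a=x_e^{-1}(\ell+D_e)$ and $b=y_e^{-1}(\ell+D_e)$ have this property: for every $f\in C(e)$, we have $x_f(a)=y_f(b)$ and $(f,x_f(a))$ is reversible.

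A *barrier* is a reversible pair with $\ell\le0$.

**Proposition 2.** For a cyclic schedule, the following are equivalent: **(I)** there is no barrier; **(II)** $\|\mathcal P\|<1$; **(III)** the schedule renews the branch. When they hold, the convergence is exponential.

*Proof.* **(II) implies (III).** The function $W$ is nonincreasing and contracts by a fixed factor in each cycle, while $\theta_i^2\le W/\underline V_i$.

**(III) implies (I).** Let $(e,\ell_e)$ be a barrier. Assign reversible labels to all pipes beyond $e$ as follows. If $(g,\ell_g)$ falls under case 2, put $\ell_f=x_f(a)$ for $f\in C(g)$. Otherwise put $\ell_f=A_f$.

For $e$ and each pipe beyond it, let $\alpha_f=\beta_f$ be the indicator of $(-D_f,\ell_f)$. Set $\theta_i\equiv1$ beyond $e$, and set all other temperatures to zero. At a junction under case 2, every charging temperature is the indicator of $s<a$, and every discharging temperature is the indicator of $s<b$. At a junction under case 1, all these temperatures equal one. Each tank beyond $e$ receives only water at temperature one, because $\ell_i\ge A_i-D_i$. Only water at temperature zero passes the start of $e$, because $\ell_e\le0$. We have obtained a periodic solution with $u=0$, contradicting (III).

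**(I) implies (II).** It suffices to prove $\|w\|\le K\delta(w)$. Say that a function depending linearly on $w$ is *observed* on an interval if its $L^2$ norm there is at most $K\delta(w)$, with $K$ independent of $w$. This property is preserved by finite sums, finite unions of intervals and bi-Lipschitz changes of variable. For scalars, write $c\approx c'$ if $|c-c'|\le K\delta(w)$.

For each pipe $e$, choose a tank $i$ beyond it and set $c_e=\theta_i(1)$. Let $\Lambda_e$ be the set of $\ell\in[-D_e,A_e]$ such that $\alpha_e-c_e$ is observed on $(-D_e,\ell)$. Define $M_e$ in the same way from $\beta_e$. Both sets are intervals containing $-D_e$. Put $\lambda_e=\sup\Lambda_e$. We prove by induction that

$$\Lambda_e=M_e,\qquad (e,\lambda_e)\text{ is reversible},\qquad \theta_j(1)\approx c_e\ \text{ for all }j\text{ beyond }e. \tag{7}$$

Since there is no barrier, (7) implies $\lambda_e>0$.

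For a terminal pipe, (2), (5) and the Cauchy–Schwarz inequality give

$$\sup_{0\le t\le1}|\theta_i(t)-c_i|\le K\delta(w). \tag{8}$$

By (5), $\alpha_i-c_i$ is therefore observed on $(-D_i,A_i-D_i)$. Now (4c) gives $\Lambda_i=M_i$ and $\lambda_i\ge A_i-D_i$, which proves (7).

Next let $e$ end in a junction whose children satisfy (7). Write

$$\hat\alpha(s)=\alpha_e(x_e(s)-D_e),\qquad \hat\beta(s)=\beta_e(y_e(s)-D_e).$$

All $\lambda_f$ are positive, so by (4a) the functions $\hat\alpha-c_f$ are observed on a common nonempty interval. Subtracting them gives $c_f\approx c_{f'}$ for any two children. This proves the last part of (7).

Let $S_\alpha$ consist of those $s\in[0,1]$ for which $\hat\alpha-c_e$ is observed on $(0,s)$. Define $S_\beta$ likewise from $\hat\beta$. By (4a) and the last term of (5), for every child $f$,

$$x_f(S_\alpha)=\Lambda_f\cap[0,A_f]=M_f\cap[0,A_f]=y_f(S_\beta).$$

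Thus $a=\sup S_\alpha$ and $b=\sup S_\beta$ satisfy

$$x_f(a)=y_f(b)=\lambda_f\qquad\text{for all }f\in C(e), \tag{9}$$

and $a\in S_\alpha$ if and only if $b\in S_\beta$. Summing (9) gives $x_e(a)=y_e(b)$. Hence $\Lambda_e$ and $M_e$ agree on $[-D_e,A_e-D_e]$, and by (4c) they agree everywhere. If $a=1$, then $\lambda_e\ge A_e-D_e$. If $a<1$, then $\lambda_e=x_e(a)-D_e$, and (9) gives case 2 of Definition 1. This completes the induction.

Every $\lambda_e$ is positive, so every initial pipe profile differs from $c_0$ by at most $K\delta(w)$ in $L^2$. By (8), the same holds for the initial tank temperatures. Finally, $\alpha_0=0$ on $(0,\lambda_0/2)$ gives $c_0\approx0$. Hence $\|w\|\le K\delta(w)$. ∎

### C. Lockstep operation

A cyclic schedule is in *lockstep* if $x_i/A_i$ and $y_i/A_i$ do not depend on $i$. This happens when all tanks follow the same state-of-charge reference. Put $\tau_e=D_e/A_e$, and define

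$$d_i=\tau_i\ \text{ for terminal pipes},\qquad d_e=\tau_e+\min_{f\in C(e)}d_f\ \text{ otherwise}.$$

**Proposition 3.** **(I)** A lockstep schedule renews the branch if and only if $d_e<1$ for every $e$.

**(II)** If (6) holds, lockstep renews the branch once all strokes are multiplied by $1+\lfloor\log_2n\rfloor$. For each $n$, no smaller factor works for all radial branches with $n$ tanks.

*Proof.* We claim that $(e,\ell)$ is reversible exactly when $\ell/A_e\ge1-d_e$. This is immediate for terminal pipes and for $\ell\ge A_e-D_e$. In the remaining case, lockstep gives

$$x_f(a)=y_f(b)=A_f(\ell/A_e+\tau_e)$$

for every child, and the claim follows by induction. A barrier therefore exists exactly when some $d_e\ge1$. This proves (I).

Starting from any pipe, always choose a child with the fewest tanks beyond it. The number of tanks is at least halved at each junction, so the path has at most $1+\lfloor\log_2n\rfloor$ pipes. Each has $\tau_e<1$, which proves that the stated factor suffices.

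For sharpness, take a binary tree with $n$ tanks in which every path from the inlet to a tank has at least $1+\lfloor\log_2n\rfloor$ pipes. Set $D_e=\tau A_e$ and let $\tau\uparrow1$. ∎

### D. Decentralized control of standalone tanks

Each tank chooses a number $\varepsilon_i\in(-1,1)$. Starting from $X_i=0$, which an initial discharge ensures, it repeats

$$q_i(t)=\begin{cases}A_i\big(1+\varepsilon_i(1-2t)\big),&0\le t<1,\\ -A_i,&1\le t<2.\end{cases} \tag{10}$$

This law uses the tank's own parameters and a common clock. Let $\varepsilon_e$ be the mean of the $\varepsilon_i$ beyond $e$, weighted by the strokes. Then

$$x_e(s)=A_e\big(s+\varepsilon_e\psi(s)\big),\qquad y_e(s)=A_es .$$

Call the parameters *detuned* if, at each junction, the values $\varepsilon_f$ of the children are not all equal. Different children serve disjoint sets of tanks, so the exceptions lie in finitely many hyperplanes. Independent uniform choices from any subinterval of $(-1,1)$ are therefore detuned with probability one.

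**Proposition 4.** Under (6), the controller (10) with detuned parameters renews both sides of the branch exponentially.

*Proof.* The equations $x_f(a)=y_f(b)$ read $b=a+\varepsilon_f\psi(a)$. Detuning therefore gives

$$x_f(a)=y_f(b)\ \text{ for all }f\in C(e)\quad\Longrightarrow\quad a\in\{0,1\}. \tag{11}$$

Suppose there is a barrier, and take one in a pipe $e$ with no barrier in any pipe beyond it. By (6) it falls under case 2, so $a<1$. Then $a=0$ by (11), and $(f,0)$ is a barrier for each child $f$. This is a contradiction, and Proposition 2 applies.

On the cold side, starting at $t=1$, the charging and discharging maps are $A_es$ and $A_e(s-\varepsilon_e\psi(s))$. They also satisfy (11). ∎

**Remark 2.** The mechanism is reminiscent of Purcell's scallop theorem [14], since the gain comes from a return stroke that does not retrace the forward one. Condition (6) has a discrete relative in pebble motion on graphs, where rearrangement is limited by the lengths of unbranched corridors [15]. There the moves are planned centrally.

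If lockstep fails, renewal must slow down as the detuning vanishes. To quantify this, consider

$$R=\frac1{\|\mathbf 1\|^2}\sum_{k\ge0}\langle\mathbf 1,\mathcal P^k\mathbf 1\rangle .$$

The $k$th inner product is the volume of the original water that remains after $k$ cycles. Thus $R$ is its mean residence time in cycles.

**Proposition 5.** Assume (6). Fix a detuned vector $\eta$ and use (10) with $\varepsilon_i=\varepsilon\eta_i$. There is a constant $K$ such that, for all small $\varepsilon>0$:

**(I)** $R\le K\varepsilon^{-2}$.

**(II)** If $d_e>1$ for some $e$, then also $R\ge K^{-1}\varepsilon^{-2}$.

*Proof.* All constants in this proof are independent of $\varepsilon$. The upper bound adapts the path method for Poincaré inequalities [16].

*Step 1: a quadratic form.* Regard each tank as a point of volume $\underline V_i$, and extend $w$ by zero outside the branch. Let $m(dp,dp')$ be the volume of water that is at $p$ at time $0$ and at $p'$ at time $2$. Both marginals of $m$, restricted to the branch, are the volume measure. Therefore

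$$\mathcal Q(w):=\int\big(w(p)-w(p')\big)^2dm=2\langle w,(I-\mathcal P)w\rangle. \tag{12}$$

*Step 2: motion along a route.* Let $h_e$ be the sum of $\tau_g$ over the pipes preceding $e$. Give the point $\xi$ of $e$ the *depth* $h_e+\xi/A_e$. The route from the inlet to tank $i$ is then parametrized by $(0,H_i)$, where $H_i=h_i+\tau_i$. Negative depths represent the outside.

Assign to a parcel with label $\ell$ in $e$ the number $h=h_e-\ell/A_e$. At $t=0$ this is its depth, and for water entering through the inlet it lies in $(-1,0)$. Depth decreases at unit speed during discharge. Hence a parcel that is in a pipe at $t=1$ finishes the cycle at the depth given by its number.

Put $g_e(s)=s+\varepsilon\eta_e\psi(s)$. During charging, a parcel in $e$ with number $h$ reaches the start of a child $f$ at time $s=g_e^{-1}(h_f-h)$, if this lies in $(0,1)$. The fraction entering $f$ is

$$\frac{A_fg_f'(s)}{A_eg_e'(s)}=\frac{A_f}{A_e}+O(\varepsilon), \tag{13}$$

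and the number of this fraction becomes

$$h_f-g_f(s)=h+\varepsilon(\eta_e-\eta_f)\,\psi\big(g_e^{-1}(h_f-h)\big). \tag{14}$$

The right-hand side reduces to $h$ if the parcel starts beyond the junction or does not reach it. Let $F$ be the composition of the maps (14) along the route to tank $i$. Since $\psi$ is Lipschitz, we have, uniformly in $h$,

$$F(h)=h+\varepsilon\nu(h)+O(\varepsilon^2),\qquad F'=1+O(\varepsilon)\ \text{ a.e.}, \tag{15}$$

where $\nu(h)=\sum(\eta_e-\eta_f)\psi(h_f-h)$ and the sum runs over consecutive pipes $e,f$ of the route.

Water following this route enters the tank if $F(h)>H_i-1$. In that case we call $h$ *captured*. Otherwise it finishes at depth $F(h)$. For $h\in(-1,H_i)$, let $G(h)=w(h)-w_i$ if $h$ is captured, where $w_i$ is the value of $w$ at the tank. Let $G(h)=w(h)-w(F(h))$ otherwise.

By (13), the fraction following the route is bounded below. Of the water entering the tank, the fraction $\underline V_i/(\underline V_i+A_i)$ remains there at time $2$. Consequently,

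$$\|G\|_{L^2(-1,H_i)}^2\le K\mathcal Q(w). \tag{16}$$

*Step 3: the upper bound.* For a pipe $f$, take a route that passes through $f$ and afterwards always chooses a child with the smallest $\eta$. Let $i=i(f)$ be its tank. By detuning, all junctions after $f$ have positive coefficients in $\nu$.

For $h\in[h_f,h_i)$, earlier junctions contribute nothing to $\nu(h)$. By (6), the next junction is at a distance in $(0,1)$. Hence $\nu>0$ on this interval.

Fix $\sigma>0$ smaller than every nonterminal $\tau_e$ and every terminal $(1-\tau_i)/2$. By continuity, we can also require $\nu>0$ on $[h_f-\sigma,h_i-\sigma]$ for each nonterminal $f$. For small $\varepsilon$, every $h\ge h_i-\sigma$ is captured. By (15), every other $h\ge h_f-\sigma$ satisfies $F(h)\ge h+\varepsilon/K$.

Thus each point of $J_f=(h_f-\sigma,h_f+\tau_f)$ is captured within $N\le K/\varepsilon$ iterations of $F$. The first $N$ iterates have derivatives at least $(1-K\varepsilon)^N$, which is bounded away from zero. Telescoping along these iterates and using (16) gives

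$$\|w-w_{i(f)}\|_{L^2(J_f)}\le KN\|G\|_{L^2}\le K\varepsilon^{-1}\mathcal Q(w)^{1/2}. \tag{17}$$

The interval $J_f$ covers pipe $f$ and a segment of length $\sigma$ of its parent $e$. Comparing (17) for $f$ and $e$ on that segment bounds $|w_{i(f)}-w_{i(e)}|$ by $K\varepsilon^{-1}\mathcal Q(w)^{1/2}$. For $f=0$ the segment lies where $w=0$, so the same bound holds for $|w_{i(0)}|$. Summing along the tree and using (12), we obtain

$$\|w\|^2\le K\varepsilon^{-2}\langle w,(I-\mathcal P)w\rangle .$$

Take $w=\sum_k\mathcal P^k\mathbf 1$, which converges by Propositions 2 and 4. Then

$$\langle w,\mathbf 1\rangle^2\le\|\mathbf 1\|^2\|w\|^2\le K\varepsilon^{-2}\langle w,\mathbf 1\rangle,$$

which proves (I).

*Step 4: the lower bound.* If $d_e>1$, then $e$ is nonterminal. Choose a smooth nonzero function $v\ge0$ with compact support in the part of $e$ at depths

$$J=\big(h_e,\ h_e+\min\{\tau_e,d_e-1\}\big),$$

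and extend it by zero. The adjoint $\mathcal P^*v$ is the mean of $v$ over the destinations of a parcel.

Water leaving a tank beyond $e$ finishes at depth at least $h_e+d_e-1$. Water leaving any other tank finishes outside $e$. All remaining water moves by $O(\varepsilon)$ along a route. Hence, for small $\varepsilon$, both $v$ and $\mathcal P^*v$ vanish outside a fixed compact subset of $J$. No water starting in that subset reaches a tank.

The displacement of such water is a sum of boundedly many jumps (14). Each has conditional mean $O(\varepsilon^2)$, by (13) and the identity $\sum_{f\in C(g)}A_f(\eta_g-\eta_f)=0$. Taylor's formula now gives $(I-\mathcal P^*)v\le K\varepsilon^2\mathbf 1$. Applying the positive operator $\sum_k(\mathcal P^*)^k$ and pairing with $\mathbf 1$ yields $\langle v,\mathbf 1\rangle\le K\varepsilon^2R$. ∎

### E. Meshed branches

A *mesh* is a connected graph of pipes of positive volume in which every pipe lies on a cycle. We now allow a pipe to end at a node of a mesh, with one or more children starting at nodes of that mesh. Pipes outside the meshes are called *bridges*. They still carry the flows $\dot X_e$, so Proposition 1 applies to them unchanged. The function $W$ now includes the mesh pipes.

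As in [1], the flows in the chords of a spanning tree are control inputs. By Robbins' theorem [17], every connected graph without bridges has a strongly connected orientation. Orient each mesh in this way. A sum of directed cycles then gives a circulation that is positive in every mesh pipe. We set the chord flows to $\gamma$ times their values in this circulation.

**Proposition 6.** Suppose (6) holds for all bridges, and use (10) with parameters detuned at every junction outside the meshes. For all sufficiently large $\gamma$, we have $\|\mathcal P\|<1$ on both sides of the branch.

*Proof.* Repeat the induction in Proposition 2, replacing reversibility in (7) by $\lambda_e\ge A_e-D_e$. This again implies $\lambda_e>0$. Terminal pipes are treated as before. At an ordinary junction, (9) gives $a>0$, so $a=1$ by (11). It remains to treat a bridge $e$ that ends in a mesh.

The flow in each mesh pipe is a positive multiple of $\gamma$ plus a term bounded independently of $\gamma$. For large $\gamma$, water entering the pipe at time $t$ leaves at a time $\Gamma(t)$, where $\Gamma$ is increasing and bi-Lipschitz. The transit time $\Gamma(t)-t$ is $O(1/\gamma)$ and, for fixed $\gamma$, is bounded away from zero.

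Let $\varphi_p(t)$ be the temperature leaving mesh node $p$. The dissipation now includes $\int|q|(T-\varphi_p)^2dt$ for every stream arriving at $p$. For a pipe from $p$ to $p'$, the difference $\varphi_p-\varphi_{p'}\circ\Gamma$ is therefore observed on $\{t>0:\Gamma(t)<2\}$.

Choose a child $f$ of $e$, starting at node $p$. During charging, $\varphi_p=\alpha_f\circ x_f$. Hence $\varphi_p-c_f$ is observed on $(0,s_0)$, where $s_0=x_f^{-1}((A_f-D_f)/2)$ does not depend on $\gamma$.

For large $\gamma$, a directed cycle through $p$ has transit time below $s_0$. Each passage around it then gives a later observed interval that overlaps the previous one. After finitely many passages, $\varphi_p-c_f$ is observed on $(0,2)$.

For another node $p'$, a directed path from $p$ shows that $\varphi_{p'}-c_f$ is observed on $(O(1/\gamma),2)$. A directed path to $p$ gives the interval $(0,2-O(1/\gamma))$. For large $\gamma$, these intervals cover $(0,2)$.

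Consequently, the temperature of every stream entering or leaving a mesh node, minus $c_f$, is observed for as long as that stream flows. This includes the initial contents of the mesh pipes. Applied to the other children, it gives $c_{f'}\approx c_f$. Applied to $e$, it shows that $\alpha_e-c_e$ and $\beta_e-c_e$ are observed on $(-D_e,A_e-D_e)$. By (4c) the induction is complete, and the proof ends as in Proposition 2. ∎

### F. Overall system stability

We now attach finitely many storage branches, with a common clock, to the main network. With device indices omitted, the controllers of [1] give the following closed-loop equations for a producer, its tank and a consumer:

$$
\begin{aligned}
&V_{\rm p}\dot T_{\rm p}=-k_{\rm p}(T_{\rm p}-T_{\rm p}^\star),\qquad V_{\rm sh}\dot T_{\rm sh}=q_{\rm p}(T_{\rm p}-T_{\rm sh}),\\
&\dot V_{\rm sh}=q_{\rm p}-q_{\rm st},\qquad q_{\rm p}=q_{\rm st}e^{-(V_{\rm sh}-V_{\rm sh}^\star)^+}+\kappa_{\rm p}(V_{\rm sh}^\star-V_{\rm sh})^+,\\
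&V_{\rm c}\dot T_{\rm c}=-q_{\rm c}(T_{\rm c}-T_{\rm c}^\star)+z-P_{\rm c},\qquad \dot z=P_{\rm c}-z,\qquad q_{\rm c}=\frac{z}{T_{\rm c}^{\rm in}-T_{\rm c}^\star}.
\end{aligned}\tag{18}
$$

Here $k_{\rm p},\kappa_{\rm p}>0$ are gains, $q_{\rm st}$ is the flow from the producer's tank into the network, and $P_{\rm c}$ is the constant demand. Each pipe and node of the main network is a mixed cell of volume $V_k>0$, with

$$V_k\dot T_k=\sum_jq_{jk}(T_j-T_k). \tag{19}$$

The sum runs over the arriving streams, including those from discharging branches. Both layers of the main network are connected. One flow $q_{\rm st}$ is determined by the overall volume balance.

**Assumption 2.** (i) All producers have the same setpoint $T_{\rm p}^\star$. (ii) The flows $q_{\rm st}$ and all main pipe flows remain between two positive constants. (iii) The setpoint $T_{\rm p}^\star$ and all initial temperatures of producers, hot layers and supply pipes and nodes lie in a compact interval above every $T_{\rm c}^\star$. The other initial temperatures are bounded. (iv) Each $P_{\rm c}$ and $z(0)$ is positive, and each $V_{\rm sh}(0)$ and $V_{\rm sh}^\star$ lies strictly between zero and the tank's capacity.

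Part (ii) strengthens the nonnegativity of flows assumed in [1]. The additional flows caused by the branches can be made arbitrarily small by lengthening the cycle.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let every bridge of every storage branch satisfy $D_e<A_e$. Operate the standalone tanks by (10) with detuned parameters, and circulate any meshes as in Proposition 6. Then:

**(I)** All temperatures are bounded. Moreover, $T_{\rm p},T_{\rm sh}\to T_{\rm p}^\star$, $V_{\rm sh}\to V_{\rm sh}^\star$ and $T_{\rm c}\to T_{\rm c}^\star$.

**(II)** The standalone tanks respect (1), and their hot layer temperatures converge to $T_{\rm p}^\star$. So do all supply temperatures of the main network.

**(III)** If the consumers share one setpoint, the cold layer temperatures of the standalone tanks converge to it.

Conversely, if some bridge has $D_e\ge A_e$, no control respecting (1) achieves (II) for all such initial conditions.

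*Proof.* During charging, the hot side of a branch draws a prescribed flow. During discharging, it returns water whose temperature is determined by its state at the end of charging. The cold side behaves in the same way with the phases exchanged. The coupled system can therefore be solved one half-cycle at a time.

Each $T_{\rm p}$ converges monotonically and exponentially. All other supply-side temperatures evolve by transport and averaging, so they remain in the interval of Assumption 2(iii). Each $q_{\rm c}$ therefore stays between positive constants, and (18) gives exponential convergence of $T_{\rm c}$. The return temperatures are then bounded, again by averaging. Also by (18), $V_{\rm sh}$ converges monotonically to $V_{\rm sh}^\star$ and $q_{\rm p}$ is bounded away from zero. Hence $T_{\rm sh}$ converges exponentially, which proves (I).

For (II), measure temperatures from $T_{\rm p}^\star$. Let $U$ be the sum of $V_kT_k^2$ over the main supply cells and of $W$ over the hot sides of the branches. The balance used for (5) gives

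$$\dot U\le\sum q_{\rm st}T_{\rm sh}^2-\sum_{j,k}q_{jk}(T_j-T_k)^2 .$$

The first sum is integrable on $[0,\infty)$, so the second is too. Connectedness and Assumption 2(ii) then give $T_k\in L^2(0,\infty)$ for every supply cell. Since $\dot T_k$ is bounded by (19), it follows that $T_k\to0$.

In particular, the inlet temperature $u$ of each branch tends to zero. Its states $w^{(r)}$ at times $2r$ satisfy

$$\|w^{(r+1)}\|\le\|\mathcal P\|\,\|w^{(r)}\|+K\sup_{[2r,2r+2]}|u| .$$

Here $\|\mathcal P\|<1$ by Propositions 2, 4 and 6, so $w^{(r)}\to0$. Within a cycle, $W\le\|w^{(r)}\|^2+A_0\sup u^2$. This proves (II).

The same argument in the return layer, with the consumers as sources, proves (III). The converse is Proposition 1(I) with $c\ne T_{\rm p}^\star$. ∎

## IV. Numerical examples

The following examples are computed exactly.

Consider a trunk of $120\ \mathrm m^3$ feeding two terminal pipes of $60\ \mathrm m^3$ each. Both tanks have a stroke of $100\ \mathrm m^3$. Every $\tau_e$ equals $0.6$, so (6) holds, but $d_0=1.2$. In lockstep, fresh water advances only $40\ \mathrm m^3$ into each terminal pipe and is then expelled completely. It never reaches a tank.

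Now use (10) with $\varepsilon_1=-1/2$ and $\varepsilon_2=1/2$, which leaves the trunk flow constant during charging. The fresh front reaches the junction at $s=0.6$ and enters pipe 1 with label $48$. Only labels below $40$ reach the tank. On its return, however, this water mixes with old water from pipe 2 and stops $24\ \mathrm m^3$ inside the trunk. In the second cycle it reaches the junction at $s=0.48$, receives the label $35.52$, and enters tank 1. By Proposition 4, both tanks converge exponentially to the supply temperature.

For a larger example, take a complete binary tree with $n=2^k$ equal tanks. Let each of its $k+1$ generations consist of equal pipes with total volume $D$. Lockstep renews the branch only if the total stroke exceeds the entire pipe volume $(k+1)D$. With detuning, any total stroke above $D$ suffices.

## V. Concluding remarks

Under lossless plug flow and perfect mixing, the standalone tanks of a radial branch can be renewed exactly when each pipe holds less water than the total stroke beyond it. Slightly different local charging profiles achieve renewal whenever any centralized controller can. With circulated loops, the same condition on the bridges governs meshed branches. Under Assumption 2, the design is compatible with the producer and consumer controllers of [1].

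The analysis neglects axial dispersion, which would allow some exchange below the threshold, and its convergence constants are not explicit. Two further cases remain open: meshes whose loop flows are set by friction, and tanks that cycle with unrelated periods and no common clock.
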